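# PATE with Overlapping Teachers: Mechanisms and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Private Aggregation of Teacher Ensembles (PATE) trains its teachers on disjoint data, so each teacher sees only a small share of the records. We ask how large this share can be when every record may be used by up to $\omega$ teachers. Training sets are fixed in advance, and $(\varepsilon,\delta)$-differential privacy must hold for every training algorithm. Whenever all teachers are within $b$ errors of one labeling of $k\ge1000b$ public queries, the aggregator must recover that labeling up to $10b$ errors.

Let $\varepsilon\le1$ and let $\delta$ be polynomially small in $\varepsilon/b$. For $\ln(2\omega)$ up to a constant times $b/\ln^5(1/\delta)$, we prove that the largest share is
$$\Theta\left(\varepsilon\sqrt{\frac{\ln(2\omega)}{b\ln(1/\delta)}}\right)$$
for every number of classes. So overlap improves PATE by an unbounded factor, at a necessarily exponential cost in training. Aggregators that only count votes gain at most a factor of two. With at least $1/\delta$ classes and $\delta\le1/k$, we also determine the rate at which the share approaches one for very large $\omega$. Our mechanisms are not computationally efficient.

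## 1 Introduction

Models trained on sensitive records can reveal those records. PATE (Papernot et al., 2017) prevents this without inspecting the learning algorithm. It divides the data among teachers, privately aggregates their predictions on public queries, and trains a student on the resulting labels. Papernot et al. (2018) made the aggregation more selective and less noisy, and scaled it to a task with 150 classes.

Dividing the data has a price. Their largest ensemble has 5,000 teachers, and each sees about 13,000 of 65 million examples. It is natural to try reusing records, so that teachers are both numerous and well trained. But a record used by many teachers can change many votes.

This paper determines how far reuse can go. Let $\rho^*(\omega)$ be the largest share of the data that every teacher can receive when no record is used more than $\omega$ times. The aggregator must be private, and it must be accurate whenever all teachers are within $b$ errors of a common labeling. Section 3 gives the definitions.

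Throughout, there are $k$ queries and $m\ge2$ classes, $b$ is a positive integer, and
$$k\ge1000b,\qquad 0<\varepsilon\le1,\qquad 0<\delta\le(\varepsilon/10b)^4,\qquad \lambda:=\ln(1/\delta).\tag{1}$$
All constants, including those denoted $c$ and $C$, are absolute.

**Theorem 1.** *Assume (1), with training sets fixed in advance.*

1. *If $\ln(2\omega)\le cb/\lambda^5$, then for every $m\ge2$,*
$$\rho^*(\omega)=\Theta\left(\varepsilon\sqrt{\frac{\ln(2\omega)}{b\lambda}}\right).$$
2. *If $\ln\omega\ge\max\{b,\lambda\}$, $m\ge1/\delta$ and $\delta\le1/k$, then*
$$\ln\frac1{1-\rho^*(\omega)}=\Theta\left(\frac{\varepsilon\ln\omega}{b\lambda}\right).$$

Ordinary PATE is the case $\omega=1$. In the first regime, giving each teacher $s$ times more data takes $\exp(\Theta(s^2))$ uses of each record, for large $s$. In the second regime, teachers can eventually be trained on almost all the data.

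These gains require a new kind of aggregator. GNMax and Confident-GNMax see only vote counts, and we show that overlap is almost useless to any such rule. Our aggregators use the knowledge of which teachers share which records.

Section 2 discusses related work and Section 3 sets up the problem. Section 4 presents the mechanisms, Section 5 shows their optimality, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Related Work

PATE is an instance of sample-and-aggregate (Nissim et al., 2007). Bassily et al. (2018) analyzed it under the consensus condition used here. Their aggregator needs $O(\sqrt{b\lambda}\log(k/\delta)/\varepsilon)$ disjoint teachers; see also Liu et al. (2021). For $b\ge C\lambda^5$, Theorem 1 removes the factor $\log(k/\delta)$ when the queries arrive as a batch. Overlapping subsamples appear in Thakurta and Smith (2013). Jordon et al. (2019) use several partitions to improve data-dependent privacy accounting.

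The closest work is Steinke and Steinke (2025). They estimate a *scalar* black-box statistic from overlapping subsets, and nearly determine the tradeoff between the size and number of those subsets. Related methods are due to Fang et al. (2022) and Linder et al. (2025). We adopt their idea of scoring an answer by the number of records that must be discarded to justify it. Our question concerns many simultaneous predictions, on which teachers may err in different places. The square-root law arises from this feature.

Asi et al. (2023) and Hopkins et al. (2023) convert robust estimators into private ones at a cost governed by volume ratios. For Hamming balls, this means tolerating about $b\log(km)/\varepsilon$ changed records. Our second mechanism has no dependence on $m$. Recent work on private PAC learning also uses variants of the exponential mechanism (Moran and Yan, 2026) and stability under deletion (Dharangutte and Sanyal, 2026).

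Several of our tools are borrowed. Averaging over interleaved nested sets is used by Brown et al. (2023). Our rounding follows the bounded-noise approach of Dagan and Kur (2022), guarded by propose-test-release (Dwork and Lei, 2009). Our main lower bound uses fingerprinting (Tardos, 2008; Bun et al., 2014), padding (Peter et al., 2024), and group privacy (Steinke and Ullman, 2016). Its new ingredient is a sparse code fitted to an arbitrary family of training sets.

## 3 Background and Overview

### 3.1 The PATE Framework with Overlap

A *design* is a family $S_1,\dots,S_K\subseteq[N]$, chosen without looking at the $N$ records. Its *share* is $\min_i|S_i|/N$. Its *overlap* is the largest number of sets containing one record.

Teacher $i$ is trained on the records in $S_i$ and produces votes $v_i\in[m]^k$. An *aggregator* is a randomized map from the table $v=(v_1,\dots,v_K)$ to $([m]\cup\{\bot\})^k$, where $\bot$ is an abstention.

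Our mechanisms use *block designs* $\mathcal B(G,u,t)$. Split the records into $G$ equal groups and each group into $u$ equal shards. Within each group, train a teacher on every choice of $t$ shards. The share is $t/(uG)$ and the overlap is $\binom{u-1}{t-1}$.

### 3.2 Differential Privacy and Accuracy

Two tables are *adjacent* if all teachers on which they differ have a training record in common. An aggregator $\mathcal M$ is *private* if, for all adjacent $v,v'$ and all events $O$,
$$\Pr[\mathcal M(v)\in O]\le e^\varepsilon\Pr[\mathcal M(v')\in O]+\delta.$$
This is exactly the requirement that the released labels be $(\varepsilon,\delta)$-differentially private however the teachers are trained. It is a worst-case guarantee, so there is no data-dependent privacy cost to sanitize.

Write $\operatorname{dist}$ for Hamming distance. A labeling $w^*\in[m]^k$ is a *consensus* if $\operatorname{dist}(v_i,w^*)\le b$ for all $i$. The aggregator is *accurate* if, for every table and every consensus $w^*$ of that table,
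$$\Pr[\operatorname{dist}(\mathcal M(v),w^*)\le10b]\ge0.99.$$
Abstentions count as errors.

We define $\rho^*(\omega)$ as the supremum of the shares of designs, for any $N$, that have overlap at most $\omega$ and admit a private, accurate aggregator.

### 3.3 Plausible Labelings

Fix a collection $\mathcal T$ of teachers. A teacher *avoids* a set $E$ of records if it uses none of them. Let $V_\ell(v)$ consist of the labelings $w\in[m]^k$ with the following property: for some set $E$ of at most $\ell$ records, every teacher in $\mathcal T$ that avoids $E$ is within distance $b$ of $w$. These sets increase with $\ell$, and every consensus lies in $V_0$.

**Lemma 2.** *For adjacent tables, $V_\ell(v)\subseteq V_{\ell+1}(v')$. If every set of at most $2L$ records is avoided by some teacher in $\mathcal T$, then any two members of $V_L(v)$ are within distance $2b$.*

*Proof.* For the first claim, add the common record to $E$. For the second, take a teacher that avoids both witnessing sets. It is within distance $b$ of both labelings. ∎

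## 4 Aggregation Mechanisms for Overlapping Teachers

### 4.1 The Center Aggregator

We use the design $\mathcal B(G,3L,L)$. Its share is $1/(3G)$ and its overlap is $\frac13\binom{3L}{L}\le8^{L-1}$. The teachers of each group satisfy the hypothesis of Lemma 2.

Embed labelings in $\mathbb R^{k\times m}$ by one-hot encoding. For a nonempty set $V$ of labelings, let $\operatorname{cen}(V)$ be the center of its smallest enclosing Euclidean ball. Put $\operatorname{cen}(\emptyset)=0$.

When a set grows, its center can move far only if its radius grows. The squared radius of $V_L$ is $O(b)$, so the center moves little at most levels. Averaging over $L$ levels gives a soft vote that one record moves by only $O(\sqrt{b/L})$ on the contested queries. An ordinary vote can move by order $\sqrt b$. This is the source of the gain.

To round soft votes, let $\varphi(x)=0$ for $x\le0.6$ and $\varphi(x)=1$ for $x\ge0.8$. In between, let
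$$\varphi(x)=\frac1{1+e^{-\psi(5x-3)}},\qquad \psi(u)=\frac1{1-u}-\frac1u.$$

> **Algorithm 1: Center Aggregator**
>
> 1. For each group, form the sets $V_\ell$ from its teachers and compute its soft vote $z=\frac1L\sum_{\ell=0}^{L-1}\operatorname{cen}(V_\ell)$.
> 2. Let $x$ be the average of the $G$ soft votes, and let $\mu_j=\max_y x_{j,y}$.
> 3. Let $\mu^*$ be the $(40b+1)$-st smallest $\mu_j$. If $\mu^*+\operatorname{Lap}(2/(\varepsilon G))<0.9$, abstain on all queries.
> 4. Otherwise, independently for each query $j$, return $\arg\max_yx_{j,y}$ with probability $\varphi(\mu_j)$, and $\bot$ otherwise.

**Theorem 3.** *Under (1), the Center Aggregator is private and accurate whenever*
$$G\ge\frac C\varepsilon\left(\sqrt{\frac{b\lambda}{L}}+\lambda^3\right).$$

### 4.2 The Core Aggregator

For very large overlap, we select a whole labeling at once. The exponential mechanism would pay for all $m$ possible labels at each disputed query. We avoid this by replacing large families of plausible labelings with the part they have in common.

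View a partial labeling as a set of (query, label) pairs, with at most one pair per query. Form $V_\ell$ from all teachers. A *probe* at level $\ell$ is a set of at most $2b+1$ pairs that intersects every member of $V_\ell$. A *core* at level $\ell$ is a partial labeling that intersects every probe. A core remains a core at all higher levels.

Let $\ell(y)$ be the first level at which $y$ is a core, or $\infty$ if there is none. Set
$$\Gamma=\frac{14k}\delta,\qquad Q=2k^{4b}\Gamma^{2b},\qquad L=1+\left\lceil\frac2\varepsilon\ln\frac{28Q}{\delta^2}\right\rceil=O\left(\frac{b\ln(k/\delta)}\varepsilon\right).\tag{2}$$

> **Algorithm 2: Core Aggregator**
>
> 1. Call $y$ a *candidate* if $\ell(y)\le L$ and $\ell(z)>\ell(y)$ for all $z\subsetneq y$.
> 2. Give each candidate the weight $W(y)=\Gamma^{k-|y|}e^{-\varepsilon\ell(y)/2}$.
> 3. Add a fallback outcome of weight $\delta$, which abstains on all queries.
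> 4. Sample an outcome with probability proportional to its weight.

**Theorem 4.** *Assume (1) and take $L$ from (2). If every set of at most $2L$ records is avoided by some teacher, the Core Aggregator is private. Given a consensus, its output is within distance $2b$ of it with probability at least $1-\delta$.*

*For every $\omega\ge4$, there is such a design with overlap at most $\omega$ whose share $\rho$ satisfies $\ln\frac1{1-\rho}\ge c(\ln\omega)/L$.*

For example, train a teacher on every set of $N-2L$ records. Suppose that deleting any $2L$ records changes at most $b$ predictions of the model trained on all the data. Then Algorithm 2 privately releases that model's predictions with at most $2b$ errors, however many classes there are.

## 5 Optimality of the Mechanisms

### 5.1 Lower Bounds for All Designs

The next two theorems only require $\sum_i|S_i|\le\omega N$. They therefore also apply when the budget limits the total size of the training sets.

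**Theorem 5.** *Assume (1) and $\ln(2\omega)\le cb/\lambda$. If a design with $\sum_i|S_i|\le\omega N$ admits a private, accurate aggregator, then its share is at most $C\varepsilon\sqrt{\ln(2\omega)/(b\lambda)}$. This holds even for two classes.*

**Theorem 6.** *Assume (1) and $m\ge1/\delta$. If a design with $\sum_i|S_i|\le\omega N$ admits a private, accurate aggregator, then its share $\rho$ satisfies*
$$\ln\frac1{1-\rho}\le\frac{8\varepsilon}\lambda\left(5+\frac{\ln\omega+\lambda}b\right).$$

*Proof of Theorem 1.* For part 1, apply Theorem 3 with $L=1+\lfloor\log_8\omega\rfloor$. The hypothesis gives $\lambda^3=O(\sqrt{b\lambda/L})$, so the share $1/(3G)$ matches Theorem 5. For part 2, the condition $\delta\le1/k$ gives $L=O(b\lambda/\varepsilon)$ in (2). Theorems 4 and 6 then match. ∎

Between the two regimes we do not determine $\rho^*$ up to constants. For $m\ge1/\delta$, Theorems 3 and 6 place it between $c\varepsilon/\lambda^3$ and $C\varepsilon$ there.

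### 5.2 Comparison with Vote Counting

Call an aggregator *anonymous* if permuting the teachers does not change its output distribution. Every rule based on vote histograms is anonymous, including LNMax, GNMax and Confident-GNMax.

**Proposition 7.** *A design that admits a private, accurate, anonymous aggregator has share at most $2\rho^*(1)$, whatever its overlap.*

*Proof.* Let the share be $\rho>0$. Some record belongs to at least $\lceil\rho K\rceil$ training sets. By anonymity, the privacy inequality then holds for any two tables that differ in at most $\lceil\rho K\rceil$ teachers.

Divide the teachers into $n\le\lceil1/\rho\rceil\le2/\rho$ blocks of at most that size. Given the votes of $n$ disjoint teachers, copy each vote vector across one block and run the aggregator. This is private and accurate for a design of overlap one and share $1/n\ge\rho/2$. ∎

### 5.3 The Consensus Assumption

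Requiring exponentially many teachers to agree is compatible with ordinary learning theory. Suppose the records are i.i.d. and labeled by a binary class of VC dimension $d$, and each teacher returns a consistent member of the class. The standard VC bound and a union bound give all $K$ teachers error $O((d\log N+\log K)/(\rho N))$ with high probability. The number of teachers does not affect the order of this bound while $\log K\le d$.

## 6 Conclusions

Disjoint teachers are not necessary for PATE, but the benefit of overlap grows slowly. In the first regime of Theorem 1, using each record $\omega$ times increases the attainable share by a factor $\Theta(\sqrt{\ln2\omega})$. No fixed design and aggregator can do better, and vote counting cannot achieve this gain.

The results leave three questions open. Our mechanisms process a batch of queries and search exponentially large sets, so efficient or online versions would be of interest. The window between the two regimes is not resolved up to constants. Finally, our lower bounds do not cover training sets chosen adaptively from earlier votes.

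## A Appendix: Privacy Analysis

### A.1 Stability of the Soft Vote

**Lemma 8.** *Let $z,z'$ be one group's soft votes on adjacent tables. The restriction of $z-z'$ to any set of at most $40b$ entries has Euclidean norm at most $22\sqrt{b/L}$.*

*Proof.* Let $R(V)$ be the radius of the smallest ball enclosing a nonempty set $V$. Its center is a convex combination of points of $V$ on the boundary of that ball. Averaging squared distances with these weights gives, for every point $o$,
$$\max_{w\in V}\|w-o\|^2\ge R(V)^2+\|\operatorname{cen}(V)-o\|^2.$$
Hence, for $\emptyset\ne V\subseteq U$,
$$\|\operatorname{cen}(V)-\operatorname{cen}(U)\|^2\le R(U)^2-R(V)^2.\tag{3}$$

Lemma 2 gives $V_\ell\subseteq V'_{\ell+1}\subseteq V_{\ell+2}$. It also gives $R(V_\ell)^2\le4b$ for nonempty $V_\ell$ with $\ell\le L$, since squared Euclidean distance is twice Hamming distance. Write
$$L(z-z')=\sum_{\ell=0}^{L-2}\big(\operatorname{cen}(V_\ell)-\operatorname{cen}(V'_{\ell+1})\big)+\big(\operatorname{cen}(V_{L-1})-\operatorname{cen}(V'_0)\big).$$

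By (3), a summand with $V_\ell\ne\emptyset$ has squared norm at most $R(V_{\ell+2})^2-R(V_\ell)^2$. These bounds telescope to at most $8b$. By Cauchy–Schwarz, the norms of these summands total at most $\sqrt{8bL}$.

A summand with $V_\ell=\emptyset$ vanishes unless $V_{\ell+2}\ne\emptyset$, which happens for at most two such $\ell$. Together with the final bracket, this leaves at most three vectors, each with entries in $[-1,1]$. The restricted norm of $z-z'$ is therefore at most
$$\frac{\sqrt{8bL}+3\sqrt{40b}}L\le22\sqrt{b/L}.\qquad∎$$

### A.2 Privacy of the Rounding Step

**Lemma 9.** *Assume (1). Let $x,x'\in[0,1]^A$ with $|A|\le40b$, and suppose*
$$\|x-x'\|_2\le c\varepsilon/\sqrt\lambda,\qquad \|x-x'\|_\infty\le c\varepsilon/\lambda^3$$
*for a small enough constant $c$. Let $P,P'$ be the product Bernoulli distributions with parameters $\varphi(x_j)$ and $\varphi(x_j')$. Then $P(O)\le e^{\varepsilon/2}P'(O)+\delta$ for every event $O$.*

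*Proof.* Clip $\varphi$ to $[p_0,1-p_0]$, where $p_0=\delta/(320b)$. This changes each product distribution by at most $\delta/8$ in total variation.

Let $p(x)$ be the clipped probability of either fixed outcome of one coordinate. Put $H(x)=2+\ln(1/p(x))$. By (1), $H=O(\lambda)$. We claim that
$$\left|\frac d{dx}\ln p\right|\le10H^2.\tag{4}$$
The derivative is zero where clipping applies. Elsewhere, put $u=5x-3$ and $\nu=\min\{u,1-u\}$. Then $|\psi|\ge1/\nu-2$ and $\psi'\le2/\nu^2$, so
$$\left|\frac d{dx}\ln p\right|=5(1-p)\psi'\le10(1-p)(|\psi|+2)^2.$$
If $p\le1/2$, then $|\psi|\le\ln(1/p)$. If $p>1/2$, then $(1-p)(|\psi|+2)^2\le e^{-|\psi|}(|\psi|+2)^2\le4\le H^2$. Both cases give (4).

By (4), the function $1/H$ is 10-Lipschitz. Put $\Delta_j=|x_j-x'_j|$. Since $20H(x_j)\Delta_j\le1$, we have $H(x'_j)\le2H(x_j)$. The privacy loss $Y_j=\ln(p(x_j)/p(x'_j))$ of coordinate $j$ therefore satisfies
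$$|Y_j|=|H(x_j)-H(x'_j)|\le20H(x_j)^2\Delta_j.$$
Take expectations under the clipped version of $P$. The function $p(2+\ln(1/p))^4$ is bounded on $(0,1]$, so $\mathbb EY_j^2\le C\Delta_j^2$.

Let $\xi=8\lambda/\varepsilon$. For small $c$, we always have $\xi|Y_j|\le1$. Use the inequality $e^y\le1+y+y^2$ for $|y|\le1$. Since $\mathbb Ee^{-Y_j}=1$, it gives $\mathbb EY_j\le\mathbb EY_j^2$. Applying it again gives $\mathbb Ee^{\xi Y_j}\le\exp(2\xi^2\mathbb EY_j^2)$. By independence, for small $c$,
$$\Pr\Big[\sum_jY_j>\varepsilon/2\Big]\le\exp\big(-4\lambda+2C\xi^2\|x-x'\|_2^2\big)\le\delta^3.$$
Undoing the clipping leaves an additive error of at most $\delta^3+(1+e^{1/2})\delta/8\le\delta$. ∎

### A.3 Proof of Theorem 3

Each nonzero center is a convex combination of labelings. So all soft votes are nonnegative, and $\sum_yx_{j,y}\le1$ for every query $j$.

**Privacy.** Adjacent tables $v,v'$ differ within one group. Thus $\|x-x'\|_\infty\le1/G\le0.05$, and $\mu^*$ has sensitivity $1/G$. The test in Step 3 is therefore $\varepsilon/2$-differentially private.

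Suppose $\mu^*(v)\le0.85$. The test passes on $v$ with probability at most $e^{-\varepsilon G/40}\le\delta$, and a failed test has a fixed output. The privacy inequality follows.

Suppose instead that $\mu^*(v)>0.85$, and compare Step 4 on the two tables. Queries with $\mu_j>0.85$ receive the same label with certainty. Queries with $\mu_j\le0.55$ receive $\bot$ with certainty. At most $40b$ queries remain.

For each remaining query $j$, a unique label $y_j$ has $x_{j,y_j}>0.55$. No other label can be returned on either table. Step 4 therefore amounts to independent Bernoulli trials with parameters $\varphi(x_{j,y_j})$ or $\varphi(x'_{j,y_j})$.

By Lemma 8, the Euclidean distance between $x$ and $x'$ on these entries is at most $22\sqrt{b/L}/G$. The assumption on $G$ gives both hypotheses of Lemma 9. Combining that lemma with the privacy of the test proves the privacy inequality.

**Accuracy.** A consensus $w^*$ belongs to every $V_\ell$ in every group. By Lemma 2, each center in Step 1 is a convex combination of labelings within distance $2b$ of $w^*$. Hence
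$$\sum_j\big(1-x_{j,w^*_j}\big)\le2b.$$
At most $40b$ of the entries $x_{j,w_j^*}$ are below $0.95$, so $\mu^*\ge0.95$. The test passes with probability at least $1-\delta$. At most $10b$ of these entries are below $0.8$, and Step 4 answers all other queries correctly. ∎

### A.4 Proof of Theorem 4

**Counting cores.** Fix $\ell\le L$. If $V_\ell$ is empty, the empty set is a probe and there are no cores. Otherwise take any $w\in V_\ell$. It is itself a core, and the following hold.

(a) *Every core contains all but at most $2b$ pairs of $w$.* Indeed, by Lemma 2, any $2b+1$ pairs of $w$ form a probe.

(b) *For any partial labeling $z$, at most $k^i$ inclusion-minimal cores contain $z$ and have $|z|+i$ pairs.* This is the usual branching bound for hitting sets. The case $i=0$ is immediate. If such a core exists for $i\ge1$, then $z$ is not a core, so it misses some probe. Each core being counted contains one of the at most $2b+1\le k$ pairs of that probe. Add this pair to $z$ and use induction.

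By (a), each minimal core contains one of at most $k^{2b}$ subsets of $w$ of size $k-2b$. By (b), there are at most $k^{2b}\sum_{i=0}^{2b}k^i\le2k^{4b}$ minimal cores. Each has at most $2b$ abstentions.

A candidate $y$ is a minimal core at level $\ell(y)$. So the candidates of level $\ell$ have total weight at most $Qe^{-\varepsilon\ell/2}$.

**Accuracy.** A consensus lies in every $V_\ell$. By (a), every candidate is within distance $2b$ of it. Some minimal core has level zero and hence weight at least one. The fallback thus has probability at most $\delta$.

**Privacy.** Let $v,v'$ be adjacent, with total weights $Z,Z'$. By Lemma 2, the level of each partial labeling changes by at most one. Call a candidate for $v$ *lost* if it is not a candidate for $v'$. We bound the total weight of lost candidates.

By (2), candidates of levels $L-1$ and $L$ have total weight at most
$$2Qe^{-\varepsilon(L-1)/2}\le\delta^2/14\le\delta Z/14.$$

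Now let $y$ be lost, with $\ell(y)\le L-2$. On $v'$, some proper subset of $y$ has level no greater than that of $y$. On $v$, this subset is a core at level $\ell(y)+2$. Choose a minimal core $z$ of that level inside it. Then $z$ is a candidate for $v$, and $\ell(z)-\ell(y)\in\{1,2\}$. Charge $y$ to $z$.

For fixed $z$, there are two possible values of $\ell(y)$. By (b), the total weight charged to $z$ is at most
$$2e^\varepsilon W(z)\sum_{i\ge1}(k/\Gamma)^i\le\frac{6\delta}{14}W(z).$$
Lost candidates therefore have total weight at most $\delta Z/2$. The same holds with the tables exchanged.

Let $\mathcal C$ be the set of common outcomes, including the fallback. Their weights differ by factors of at most $e^{\varepsilon/2}$, so $(1-\delta/2)Z'\le e^{\varepsilon/2}Z$. For any event $O$, this gives
$$(1-\delta/2)\Pr\nolimits_v[O\cap\mathcal C]\le e^\varepsilon\Pr\nolimits_{v'}[O].$$
Since $\Pr_v[\mathcal C]\ge1-\delta/2$, we obtain $\Pr_v[O]\le e^\varepsilon\Pr_{v'}[O]+\delta$.

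**Designs.** In $\mathcal B(G,u,t)$, any set of at most $G(u-t)$ records meets some group in at most $u-t$ shards, so some teacher avoids it. Put $J=2L$.

If $\ln\omega\le4J$, take $t=\lfloor\log_4\omega\rfloor$, $u=2t$ and $G=\lceil J/t\rceil$. The overlap is at most $4^t\le\omega$, and the share is $1/(2G)=\Omega((\ln\omega)/J)$.

If $\ln\omega>4J$, take $G=1$, $u=J\lfloor\omega^{1/J}/3\rfloor$ and $t=u-J$. The overlap is at most $\binom uJ\le(3u/J)^J\le\omega$. The share satisfies $1-\rho=J/u\le6\omega^{-1/J}\le\omega^{-1/(2J)}$. ∎

## B Appendix: Lower Bounds

Let $r=\lfloor\lambda/(4\varepsilon)\rfloor$. By (1), $r\ge\lambda/(8\varepsilon)$. A *source* is a list of at most $r$ records, and a teacher *sees* a source if it uses one of those records. Sources may overlap or repeat.

Suppose two tables differ only in teachers that see one source. They are joined by at most $r$ adjacent steps, one for each record of the source. Iterating the privacy inequality gives
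$$\Pr\nolimits_v[O]\le e^{r\varepsilon}\big(\Pr\nolimits_{v'}[O]+\delta/\varepsilon\big)\le\delta^{-1/4}\Pr\nolimits_{v'}[O]+\sqrt\delta.\tag{5}$$

### B.1 Proof of Theorem 5

Let $A$ be a large constant and assume $\ln(2\omega)\le b/(A^2\lambda)$. Suppose, for a contradiction, that a private, accurate aggregator exists for a design of share at least
$$\rho:=A\varepsilon\sqrt{\frac{\ln(2\omega)}{b\lambda}}.$$
Put $q=r\rho$. Then
$$\frac A8\sqrt{\frac{\lambda\ln(2\omega)}b}\le q\le1.\tag{6}$$
We have $K\le\omega/\rho$. By (1), $\ln(1/\rho)\le\lambda$. Both $\lambda$ and $\ln\omega$ are at most $b$, so $K\le e^{2b}$.

**Step 1: few sources reach every teacher.** Let $h=\lceil4\ln(2\omega)\rceil$. Draw $\lceil4h/q\rceil$ sources, each consisting of $r$ independent uniform records.

A given teacher sees each source with probability at least $1-e^{-q}\ge q/2$. By the Chernoff bound, it sees fewer than $h$ sources with probability at most $e^{-h/4}\le1/(2\omega)$. Fix an outcome in which at most $K/(2\omega)\le r/q$ teachers see fewer than $h$ sources.

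Divide these teachers into at most $\lceil1/q\rceil$ batches of size at most $r$. For each batch, form a source from one record of each teacher, and add $h$ copies of it. There are now $n\le7h/q$ sources, and every teacher sees at least $h$ of them.

**Step 2: a sparse assignment of queries.** We use the first $k_0=1000b$ queries and call two of the classes $\pm1$. On all other queries, every teacher votes $+1$.

Give each of the $k_0$ queries $g=\lceil120/q\rceil$ slots. Assign every slot to an independent uniform source. A teacher *misses* a query if it sees none of the sources assigned to that query's slots. This has probability at most $(1-q/7)^g\le e^{-15}$, independently across queries.

The probability that some teacher misses at least $b/2$ queries is at most
$$K\,(2000e\cdot e^{-15})^{b/2}<1.$$
Fix an assignment in which no teacher does. By (6),
$$ng=O\left(\frac b{A^2\lambda}\right),\qquad g=O\left(\frac{\sqrt b}A\right),\tag{7}$$
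with constants independent of $A$.

**Step 3: the votes.** Independently, declare each of the $k_0$ queries *contested* with probability $\kappa=1/200000$. For an uncontested query, draw $p_j$ uniformly from $\{-1,1\}$. For a contested query, let $p_j=\cos\theta_j$, with $\theta_j$ uniform on $[\theta_0,\pi-\theta_0]$ and $\theta_0=1/(10\sqrt g)$.

Fill the slots of query $j$ with independent bits $X_{j,s}\in\{-1,1\}$ of mean $p_j$. Each teacher votes the bit in the first slot whose source it sees. It votes $+1$ if it misses the query.

Let $a_j$ be the aggregator's answer, with answers other than $\pm1$ replaced by zero. For contested $j$, define
$$U_{j,s}=\frac{X_{j,s}-p_j}{\sin\theta_j}.$$
Given the biases, these variables are independent, with mean zero and variance one. They satisfy $|U_{j,s}|\le\cot(\theta_0/2)\le20\sqrt g$.

The *score* $Z_i$ of source $i$ is the sum of $a_jU_{j,s}$ over its slots at contested queries.

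**Step 4: accuracy forces a large total score.** The expected number of contested queries is $b/200$. By Markov's inequality, there are at most $b/2$ with probability at least $0.99$. In that event, the labeling equal to $p_j$ at uncontested queries $j\le k_0$ and to $+1$ elsewhere is a consensus. So with probability at least $0.98$, at most $10b$ uncontested queries have $a_j\ne p_j$.

Let $f_j(p)$ be the expectation of $a_j$ when the bits of query $j$ have mean $p$ and all other queries are generated as above. The last observation gives
$$(1-\kappa)\sum_{j\le k_0}\left(1-\frac{f_j(1)-f_j(-1)}2\right)\le2(10b+0.02k_0)=0.06k_0.$$
Hence the average of $f_j(1)-f_j(-1)$ is at least $1.8$.

When $p=\pm\cos\theta_0$, all $g$ bits have the sign of $p$, except with probability at most $g\sin^2(\theta_0/2)\le1/400$. The average of $f_j(\cos\theta_0)-f_j(-\cos\theta_0)$ is therefore at least $1.79$.

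Differentiating the product distribution of the bits gives
$$\mathbb E\Big[a_j\sum_s(X_{j,s}-p)\ \Big|\ p_j=p\Big]=(1-p^2)f_j'(p).$$
So, for a contested query with $\theta_j=\theta$, the expectation of $a_j\sum_sU_{j,s}$ is $-\frac d{d\theta}f_j(\cos\theta)$. Integrating over $\theta$ and summing over queries gives
$$\sum_i\mathbb EZ_i=\kappa\sum_{j\le k_0}\frac{f_j(\cos\theta_0)-f_j(-\cos\theta_0)}{\pi-2\theta_0}\ge\frac b{400}.\tag{8}$$

**Step 5: privacy forces a small total score.** Condition on the biases. Let $d_i$ be the number of slots of source $i$ at contested queries.

Resample all bits of source $i$ and run the aggregator on the resulting table. Its output $a'$ is independent of the original bits of that source. Define $Z_i'$ using $a'$ and the original variables $U_{j,s}$. Bernstein's inequality gives
$$\Pr[Z'_i>\tau_i]\le\delta,\qquad \tau_i=\sqrt{2\lambda d_i}+14\lambda\sqrt g.$$

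The two tables differ only in teachers that see source $i$. Apply (5) with the original and resampled bits fixed, and then average over the bits. This gives $\Pr[Z_i>\tau_i]\le2\sqrt\delta$. Since $|Z_i|\le20\sqrt g\,d_i$, the conditional expectation of $Z_i$ is at most $\tau_i+40d_i\sqrt{g\delta}$.

Now average over the biases. We have $\mathbb E\sum_id_i=gb/200$, so Cauchy–Schwarz gives
$$\sum_i\mathbb EZ_i\le\sqrt{\frac{\lambda ngb}{100}}+14\lambda n\sqrt g+\frac{g^{3/2}b\sqrt\delta}5.$$
By (7) and $\sqrt\delta\le b^{-2}$, each term is $O(b/A)$. For large enough $A$, this contradicts (8). ∎

### B.2 Proof of Theorem 6

Put $\eta=\ln(1/(1-\rho))$. If $\rho\le\varepsilon/\lambda$, then $\eta\le2\varepsilon/\lambda$ and the claim holds. Otherwise (1) gives $\ln(1/\rho)\le\lambda$, and so $\ln K\le\ln\omega+\lambda$. Since $r\ge\lambda/(8\varepsilon)$, it suffices to rule out
$$r\eta>5+(\ln K)/b.$$

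Suppose this inequality holds. Give each of the first $20b$ queries its own source of $r$ independent uniform records. The probability that some teacher fails to see at least $b$ of these sources is at most
$$K\binom{20b}b(1-\rho)^{rb}\le K(20e)^be^{-r\eta b}<1.$$
Fix sources for which this does not happen.

Draw $w_j^*$ uniformly from $[m]$, independently for $j\le20b$, and set the other coordinates of $w^*$ to $1$. For $j\le 20b$, a teacher votes $w^*_j$ if it sees the source of query $j$. All other votes are $1$.

Then $w^*$ is always a consensus. With probability at least $0.99$, the aggregator recovers at least half of its first $20b$ labels. So some $j\le20b$ is answered correctly with probability at least $0.495$.

Replace $w_j^*$ in the table by an independent uniform label. The answer to query $j$ now equals the original $w_j^*$ with probability at most $1/m\le\delta$. Only teachers that see one source have changed. Applying (5) with all labels fixed and then averaging, the original probability of a correct answer is at most $2\sqrt\delta\le0.02$. This is a contradiction. ∎
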